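# Admissible Selection from an Infinite List of Normal Linear Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a $p$-dimensional normal linear model with known variance. A submodel is to be chosen from a list and fitted by projection, the loss being squared error plus a cost of complexity. Stone (1981) proved that for a finite list the rule minimizing the empirical loss is admissible, and that its excess Bayes risk is exponentially small in $c^2$ for suitable priors of scale $c$. It is shown here that admissibility extends to all lists containing the full model, with costs bounded below, if and only if $p\le4$. For $p\ge5$ it fails for a countable list of one-dimensional submodels, and it fails for Mallows' $C_p$ on a compact uncountable list. For $p\ge3$ and costs proportional to dimension, the best bound on the excess Bayes risk that holds uniformly over finite lists is $c^{-4+o(1)}$.

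*Key words and phrases.* Admissibility, model selection, complexity, Stein effect, Bayes risk.

## 1. General discussion and statement of results

Let $M_0$ be a $p$-dimensional space of functions whose members are determined by their values at $x_1,\dots,x_n$. Independent observations $Y_i\sim N(m(x_i),\sigma^2)$ are available, where $m\in M_0$ is unknown and $\sigma$ is known. Write $\bar m_0$ for the least squares estimator and put $|m|^2=\sigma^{-2}\sum m(x_i)^2$. Error is measured by an arbitrary inner product norm $\|\ \|$ on $M_0$.

A *list* is a family of subspaces $M_k\subset M_0$, including $M_0$ itself, with costs $C_k$ such that
$$\Delta=\sup_k\,(C_0-C_k)<\infty .$$
Let $P_k$ be the $\|\ \|$-orthogonal projection onto $M_k$. A selection rule $\hat k$, possibly randomized, has risk
$$R(m,\hat k)=E_m\{\|P_{\hat k}\bar m_0-m\|^2+C_{\hat k}\}.$$
Admissibility always refers to the class of these rules. The rule of interest, $\bar k$, attains at $m=\bar m_0$ the infimum
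$$q(m)=\inf_k\{\|m-P_km\|^2+C_k\}.$$
It is assumed that $k\mapsto(P_k,C_k)$ is measurable and that a measurable minimizer exists, as it does in the examples below. The excess Bayes risk of $\bar k$ under a prior $\rho$ is
$$e(\rho)=\sup_{\hat k}\int\{R(m,\bar k)-R(m,\hat k)\}\,\rho(dm).$$

For finite lists Stone (1981) showed that $\bar k$ is admissible whatever the value of $p$. He constructed a polyhedron, adapted to the list, such that the uniform distribution on its dilation by $c$ has $e(\rho)=o(e^{-\delta c^2})$ for some $\delta>0$. Selection from a finite list is therefore free of the Stein effect. The purpose of this paper is to determine how much of this conclusion is due to the finiteness of the list. Two kinds of infinite list will be used, each with an exponent $\beta>0$.

**Example 1** (Rounded coefficients). Let $p\ge2$ and fix a basis $m_1,\dots,m_p$ of $M_0$. Each vector $b$ of dyadic rationals with $\max|b_i|=1$ gives a submodel, the multiples of $\sum b_im_i$. Its *level* is the least $j\ge0$ for which $2^jb$ has integer entries. The list consists of $M_0$ and these lines. A line of level $j$ costs $C_0-a2^{-\alpha j}$, where $a>0$ and $0<\alpha<2$. Put $\beta=2\alpha/(2-\alpha)$.

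**Example 2** (Cost proportional to dimension). Let $p\ge3$ and $C_k=\lambda\dim M_k$ with $\lambda>0$. With the empirical norm this includes Mallows' $C_p$, AIC and BIC for known $\sigma$. The list consists of $M_0$, all subspaces of dimension $p-1$, and a compact family of *small* subspaces having a common dimension between $1$ and $p-2$. Let $E$ be the set of points of the sphere $|u|=1$ that lie in a small subspace. Two assumptions are made for $0<t\le1$:

1. The $t$-neighborhood of $E$ in the sphere has measure between two positive multiples of $t^\beta$.
2. Every cap of radius $t$ contains a point at distance at least $\eta t$ from $E$, for a fixed $\eta>0$.

A single small subspace of codimension $\beta$ satisfies these assumptions. So do the lines spanned by $m_1+\sum_{i\ge2}b_im_i$, with each $b_i$ in the symmetric Cantor set of ratio $\vartheta<1/2$. In that case $\beta=(p-1)\{1-\log2/\log(1/\vartheta)\}$, which can be arbitrarily small.

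Let $du$ denote the uniform distribution on the sphere $|u|=1$, and set
$$S(r)=\int\Big\{\lim_{s\to\infty}q(su)-q(ru)\Big\}\,du .$$
Since $q$ is nondecreasing along rays, $0\le S(r)\le\Delta$.

**Theorem 1.** *Consider any list.*

(i) *If $S(r)=O(r^{4-p})$ as $r\to\infty$, then $\bar k$ is admissible. In particular, $\bar k$ is admissible whenever $p\le4$.*

(ii) *If $c^2\ge3p$, the centered $|\ |$-spherical normal prior with $\int|m|^2d\rho=c^2$ satisfies $e(\rho)\le A_p\Delta c^{-4}$, where $A_p$ depends only on $p$.*

**Theorem 2.** *In Examples 1 and 2, $\bar k$ is admissible if and only if $p\le4+\beta$. If $4+\beta<\nu<p$, there are a nonrandomized selection rule $\hat k$ and a $\kappa>0$ such that*
$$R(m,\hat k)\le R(m,\bar k)-\kappa(1+|m|)^{-\nu},\qquad m\in M_0 .$$

Thus every $p\ge5$, every design and every norm admit counterexamples of both kinds. For $p=5$ the rule of Example 1 is inadmissible exactly when $\alpha<2/3$. In Example 2 with a single small subspace, it is inadmissible exactly when that subspace has dimension at least five.

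The next result concerns finite lists.

**Theorem 3.** *In either example let $\nu>4+\beta$. There is a $\kappa>0$ such that, for each $c\ge1$, some finite sublist containing $M_0$ satisfies*
$$e(\rho)\ge\kappa c^{-\nu}\quad\text{for every prior with }\int|m|^2d\rho\le c^2 .$$
*Consequently, if $p\ge3$ and $C_k=\lambda\dim M_k$ with $\lambda>0$ fixed, then*
$$\sup_{\text{finite lists}}\ \inf\Big\{e(\rho):\int|m|^2d\rho\le c^2\Big\}=c^{-4+o(1)}\qquad\text{as }c\to\infty. \tag{1.1}$$

The list here depends on $c$, and the prior may be adapted to the list. So Stone's exponential rate cannot be made uniform, and in the worst case no prior improves on the normal prior by a power of $c$.

The number four has a heuristic explanation. At distance $r$ from the origin, selecting on the basis of a James–Stein estimate amounts to changing the costs by a relative amount of order $r^{-2}$. The resulting gain is of order $r^{-4}$. With finitely many submodels, a prior can be flattened across each of them so as to remove this gain. Theorems 2 and 3 show that a rich list prevents such flattening. The dominating rule is obtained by a separation argument and is not given in closed form.

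The closest earlier result is Stone's. Kempthorne (1984) showed that, with no cost of complexity, all variable selection procedures are admissible among least squares fits. Meeden and Arnold (1979) and Kempthorne (1987) retain the cost but allow arbitrary estimates. Birgé (2006) uses a countable dense family of lines to show the limits of oracle inequalities.

The proof of Theorem 1 uses the method of Blyth (1951). The passage from lower bounds on excess Bayes risk to inadmissibility goes back to Stein (1955) and Brown (1971). A boundary between dimensions four and five also occurs in the control problem (Berger, Berliner and Zaman (1982)) and in loss estimation (Johnstone (1988)). Normal scale mixtures are used in the four-dimensional control problem by Montiel Olea, Plagborg-Møller and Wolf (2026), following Zaman and Stein.

Section 2 contains the canonical form, and Theorem 1 is proved in Section 3. Section 4 reduces the lower bounds to two conditions, which are verified for the examples in Sections 5 and 6.

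## 2. Canonical form

Choose coordinates in which $|\ |$ is the Euclidean norm. By sufficiency the observation is $Z\sim N(\theta,I_p)$, and the submodels become subspaces $V_k\subset\mathbb R^p$. Let $(\ ,\ )$ be the inner product of $\|\ \|$, let $\phi$ be the standard normal density, and let $B(y,L)$ be the closed ball of radius $L$ about $y$. The letters $A$ and $\kappa$ denote positive constants which may change from line to line but never depend on the prior.

Put $d_k(z)=\|z-P_kz\|^2$ and $q_k=d_k+C_k$. The function $q=\inf q_k$ is locally Lipschitz, hence differentiable almost everywhere. At a point of differentiability every minimizing $k$ has $\nabla q_k=\nabla q$. All minimizers there consequently have the same $P_kz$ and the same cost.

A *mixture* is an everywhere finite function $f(z)=\int\phi(z-\theta)\rho(d\theta)$, where $\rho$ is a nonzero measure. The posterior mean is $z+\nabla f/f$. Apart from a term free of $k$, the posterior expected loss is $\ell_k(z,\nabla f/f)$, where
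$$\ell_k(z,v)=q_k(z)+2(z-P_kz,v).$$
Set
$$\Gamma(z,v)=\ell_{\bar k(z)}(z,v)-\inf_k\ell_k(z,v),\qquad G=f\,\Gamma(z,\nabla f/f).$$
The infimum may be taken over a countable dense set of pairs $(P_k,C_k)$, and the risk of $\bar k$ is bounded. Thus for every finite measure $\rho$,
$$e(\rho)=\int G(z)\,dz. \tag{2.1}$$
As a function of $v$, $\Gamma$ is nonnegative, continuous and convex, and it vanishes at $0$. Hence
$$\Gamma(z,tv)\le t\,\Gamma(z,v),\qquad0\le t\le1. \tag{2.2}$$

A mixture extends to an entire function and satisfies
$$|f(x+iy)|\le e^{|y|^2/2}f(x),\qquad f(z)\le A\int_{B(z,1)}f. \tag{2.3}$$
The second inequality follows from $2f(z)\le e^{|t|^2/2}\{f(z+t)+f(z-t)\}$.

A locally bounded sequence of mixtures has a subsequence converging locally uniformly, together with its gradients, to a mixture or to zero. Indeed, a subsequence of the mixing measures converges vaguely. The tails are uniformly negligible because $\phi(z-\theta)=o(\int_{B(z,1)}\phi(y-\theta)dy)$ as $|\theta|\to\infty$. Vitali's theorem then applies by (2.3).

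Let $\mathcal H(y,L')$ be the class of vector-valued holomorphic functions on the complex ball of radius $L'$ about $y$ that are bounded by $1$ and real at real points. Put $F(y)=A\int_{B(y,L'+2)}f$, with $A$ sufficiently large in terms of $L'$. By (2.3) and Cauchy's estimates, $f\le F(y)$ on $B(y,L')$ and $\nabla f/F(y)\in\mathcal H(y,L')$. So (2.2) gives
$$G(z)\ge F(y)\,\Gamma\big(z,\nabla f(z)/F(y)\big),\qquad z\in B(y,L'). \tag{2.4}$$

## 3. Proof of Theorem 1

For $|u|=1$ the function
$$\psi_u(t)=q(\sqrt t\,u)=\inf_k\{t\,d_k(u)+C_k\}$$
is concave, nondecreasing and bounded. Let $\pi_u$ be the measure $-\psi_u''$ on $(0,\infty)$. Then $\psi_u(\infty)-\psi_u(t)=\int(s-t)_+\pi_u(ds)$, so
$$\int s\,\pi_u(ds)\le\Delta,\qquad\int du\int_{s\ge2t}s\,\pi_u(ds)\le2S(\sqrt t). \tag{3.1}$$

Let $h(t)$ be a finite positive combination of functions $e^{-xt}$ with $0<x\le1/16$. Then $f(z)=h(|z|^2)^2$ is the marginal density of a finite combination $\rho$ of centered normal priors. Put $\delta(t)=-8th'(t)/h(t)$, so that $0\le\delta(t)\le t/2$. At $z=\sqrt t\,u$,
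$$\ell_k(z,\nabla f/f)=\{t-\delta(t)\}d_k(u)+C_k .$$
Wherever $\psi_u'(t)$ exists it equals $d_{\bar k(z)}(u)$. Therefore
$$\Gamma(z,\nabla f/f)=\psi_u(t)-\delta(t)\psi_u'(t)-\psi_u(t-\delta(t))\le\delta(t)\,\pi_u[t-\delta(t),t].$$

Suppose $t-\delta(t)\le s\le t$. Then $t\le2s$ and $h(t)\le h(s)$. Since $h$ is log-convex, $\delta(t)\le2\delta(s)$, and so $s\le t\le s+2\delta(s)$. Polar coordinates and Fubini's theorem now yield
$$e(\rho)\le A_p\int du\int s^{p/2}h'(s)^2\;s\,\pi_u(ds). \tag{3.2}$$

For (ii) take $h(t)=(2x/\pi)^{p/4}e^{-xt}$ with $x=1/\{4(1+c^2/p)\}$. Then $\sup_s s^{p/2}h'(s)^2\le A_px^2$, and the result follows from (3.1) and (3.2).

For (i) take
$$h_J(t)=J^{-1}\sum_{i=4}^{J+3}\exp(-2^{-i}t).$$
The corresponding mixtures satisfy $f_J\to1$ and $\nabla f_J\to0$ pointwise. Also
$$|h_J'(s)|\le AJ^{-1}\min(1,s^{-1})\exp(-2^{-J-4}s).$$
By (3.1) and the assumption on $S$, the range $2^i\le s<2^{i+1}$, $i\ge0$, contributes at most $AJ^{-2}\exp(-2^{i-J-3})$ to (3.2). The range $s<1$ contributes at most $AJ^{-2}$. Hence $e(\rho_J)=O(1/J)$.

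Suppose the risk of $\hat k$ nowhere exceeds that of $\bar k$. Then its excess Bayes risk under $\rho_J$ is at most $e(\rho_J)$. By Fatou's lemma, for almost every $z$ the equality $q_{\hat k}(z)=q(z)$ holds with probability one. So $\hat k$ almost surely has the same fitted value and cost as $\bar k$, and therefore the same risk. This proves Theorem 1.

## 4. Reduction of the lower bounds

Write $\bar f(r)=\int f(ru)\,du$ and $\bar G(r)=\int G(ru)\,du$. Let $[h](r)=\int_{r-L}^{r+L}h(s)\,ds$, where the constant $L$ may be increased when necessary. The following conditions will be verified in both examples.

**Condition A.** For each $\nu>4+\beta$ there are constants $\epsilon>0$, $A$, $L$ and $r_0\ge L$ such that, for every mixture and almost every $r\ge r_0$,
$$|\bar f'(r)|\le Ar^{-1-\epsilon}[\bar f](r)+Ar^{\nu-1}\{\bar G(r)+[\bar G](r)\}. \tag{4.1}$$

**Condition B.** If a mixture satisfies $f(z)=o(e^{-N|z|})$ for every $N$, then $G$ does not vanish almost everywhere.

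In Condition A it is enough to treat $\nu=4+\beta+3\epsilon$ with $0<\epsilon<\min(1,\beta/2)$.

**Lemma 1.** *Assume Conditions A and B, and let $\nu>4+\beta$. There is a $\kappa>0$ such that:*

(i) *if $\nu<p$, then $e(\rho)\ge\kappa\int(1+|\theta|)^{-\nu}d\rho$ for every finitely supported $\rho$;*

(ii) *$e(\rho)\ge\kappa c^{-\nu}$ for every $c\ge1$ and every prior with $\int|\theta|^2d\rho\le c^2$.*

**Proof.** For (i) put $I(s)=\int_{|z|\ge s}(1+|z|)^{-\nu}f$. Note that $I(0)\ge\kappa\int(1+|\theta|)^{-\nu}d\rho$. Integration by parts gives
$$(p-\nu)\int_s^\infty r^{p-\nu-1}\bar f\,dr\le\int_s^\infty r^{p-\nu}|\bar f'|\,dr .$$
Hence by (4.1), for $s\ge r_0$,
$$I(s)\le As^{-\epsilon}I(s-L)+Ae(\rho). \tag{4.2}$$

For (ii) put $I(s)=\int_{|z|\ge s}f$. Integrate $\bar f$ against the derivative of $r^p(1-r^2/s_1^2)$ over $[s,s_1]$. This gives
$$pI(s)-(p+2)(c^2+p)s_1^{-2}\le A\int_s^{s_1}r^p|\bar f'|\,dr .$$
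Hence for $r_0\le s\le s_1$,
$$I(s)\le As^{-\epsilon}I(s-L)+Ac^2s_1^{-2}+As_1^\nu e(\rho). \tag{4.3}$$

If either assertion fails, there is a sequence $\rho_i$ with $I_i(0)=1$, $e(\rho_i)\to0$ and
$$I_i(s)\le As^{-\epsilon}I_i(s-L)+o(1)\qquad\text{for each }s\ge r_0 .$$
In case (i) this follows from (4.2) by rescaling $\rho_i$. In case (ii), where $c_i^\nu e(\rho_i)\to0$, it follows from (4.3) by letting $s_1/c_i\to\infty$ sufficiently slowly.

By (2.3) the $f_i$ are locally bounded, so a subsequence converges to some $f$. Since $\limsup_iI_i(s)\le As^{-\epsilon}$, no mass escapes. Thus $I(0)=1$, $f$ is a mixture, and $I(s)\le As^{-\epsilon}I(s-L)$. It follows that $I$ decreases faster than every exponential, and by (2.3) so does $f$. But Fatou's lemma gives $\int G=0$, contrary to Condition B. ∎

**Lemma 2.** *In either example, Conditions A and B imply the risk inequality of Theorem 2 and the first assertion of Theorem 3.*

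**Proof.** Enlarge the action space to the compact closure of $\{(P_k,C_k)\}$. The randomized rules then form a weakly compact convex set, on which the risk at each $\theta$ is continuous and affine. Given finitely many values of $\theta$, Lemma 1(i) and the separating hyperplane theorem supply a rule whose risk at each of them is at most
$$R(\theta,\bar k)-\kappa(1+|\theta|)^{-\nu}.$$
By the finite intersection property, one rule achieves this for all $\theta$.

It remains to return to the list and remove the randomization. Partition $\mathbb R^p$ into cubes, each of diameter at most $\eta(1+|z|)^{-\nu-2}$ for every $z$ in it. On each cube, round the actions, to within the same distance, to finitely many members of the list. Divide the cube into sets whose volumes are the integrated probabilities of these members, and select accordingly.

The derivatives of $(\|Pz-\theta\|^2+C)\phi(z-\theta)$ in $(z,P,C)$ are bounded by $A(1+|z|)^2e^{-|z-\theta|^2/4}$. The risk therefore changes by at most $A\eta(1+|\theta|)^{-\nu}$. A small $\eta$ gives the required rule.

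For Theorem 3 fix $c$, and let $\kappa$ be the constant in Lemma 1(ii). Take increasing finite sublists containing $M_0$ whose pairs $(P_k,C_k)$ have union dense in those of the list. Suppose the $i$th sublist has excess Bayes risk below $\kappa c^{-\nu}/2$ under some prior $\rho_i$ of second moment at most $c^2$, for every $i$. Along a subsequence $\rho_i$ converges weakly to a prior $\rho$ with the same moment bound, and the mixtures and their gradients converge.

Let $q$ be differentiable at $z$. Every limit point of the pairs selected at $z$ attains $q(z)$, so the argument of Section 2 shows that its fitted value and cost are those of $\bar k(z)$. The integrands in (2.1) thus converge almost everywhere. Fatou's lemma gives $e(\rho)\le\kappa c^{-\nu}/2$ for the whole list, contradicting Lemma 1(ii). ∎

Both verifications of Condition A use the next lemma, a form of the standard propagation of smallness for holomorphic functions.

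**Lemma 3.** *Given $L\ge1$ and positive $\kappa_0,\epsilon,N$, there are $L'>L$ and $A$ with the following property. If $h\in\mathcal H(y,L')$, if $X\subset B(y,L)$ has volume at least $\kappa_0$, and if $r\ge1$, then*
$$\sup_{B(y,L)}(|h|+|\nabla h|)\le Ar^\epsilon\int_X|h|+Ar^{-N}.$$

**Proof.** By the inequality of Brudnyi and Ganzburg (1973), a real polynomial $P$ of degree at most $j$ satisfies
$$\sup_B|P|\le(4p\,|B|/|X'|)^j\sup_{X'}|P|$$
for a ball $B$ and any $X'\subset B$ of positive volume. Apply this to the part of $X$ on which $|P|$ is at most twice its mean, and use Markov's inequality for the derivative. The result is
$$\sup_{B(y,L)}(|P|+|\nabla P|)\le A_1^{j+1}\int_X|P|,$$
where $A_1\ge2$ depends only on $p$, $L$ and $\kappa_0$.

Let $P$ be the Taylor polynomial of degree $j$ of a component of $h$. If $L'\ge4L$, the remainder and its gradient are at most $A(2L/L')^{j+1}$ on $B(y,L)$. Now choose $L'$ so that $2A_1L/L'\le A_1^{-N/\epsilon}$, and $j$ so that $A_1^j\le r^\epsilon<A_1^{j+1}$. ∎

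## 5. Rounded coefficients

The main estimate for Example 1 is the following.

**Lemma 4.** *Let $0<\epsilon<\min(1,\beta/2)$. There are $L<L'$ and $A$ such that, if $r=|y|$ is sufficiently large and $v\in\mathcal H(y,L')$ has $p$ components, then*
$$|v(y)|\le Ar^{-1-\epsilon}+Ar^{3+\beta+3\epsilon}\int_{B(y,L)}\Gamma(z,v(z))\,dz .$$

In view of (2.2), a linear change of coordinates affects only the constants in this statement. In proving it, $\|\ \|$ may therefore be taken to be $|\ |$. There is an $A_0\ge1$ such that, for all $j$:

- every unit vector is within $A_02^{-j}$ of a line of level $j$;
- a unit vector on a line of level at most $j$ is at distance at least $2^{-j}/A_0$ from every other such line.

Put $a_i=a2^{-\alpha i}$. Given a level $j$, define $w$ and $\Lambda$ by $w^2=a_j-a_{j+1}$ and $\Lambda w=2\sqrt{a_j}$. Then $\Lambda\ge2$ depends only on $\alpha$. For $x\ne0$ on a line $V_k$ of level $j$, set
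$$D_x=\{x+y':y'\perp x,\ |y'|\le2\Lambda w\}.$$
Call $x$ *isolated* if, for each $i\le j$, the disc $D_x$ is at distance more than $\sqrt{a_i}$ from every line of level $i$ other than $V_k$. Finally, write
$$v(z)=\gamma(z)z+\tau(z),\qquad\gamma=\frac{v\cdot z}{z\cdot z},\qquad\xi=(w\gamma,\tau).$$

Two preparatory lemmas are needed. The first shows that radial and tangential displacements cannot cancel on all sides of an isolated line.

**Lemma 5.** *If $x$ is isolated and $|\xi(z)-\xi(x)|\le|\xi(x)|/(128\Lambda^3)$ on $D_x$, then*
$$\int_{D_x}\Gamma(z,v(z))\ge\kappa\,w^{p-1}|\xi(x)|\min(|\xi(x)|,w),$$
*the integral being $(p-1)$-dimensional.*

**Proof.** Call the full model and the lines of level greater than $j$ *rivals*. A rival $l$ has $C_l\ge C_k+w^2$. By isolation, only $k$ or a rival can be selected on $D_x$.

Let $\varsigma=1$ if $\gamma(x)\ge0$, and $\varsigma=-1$ otherwise. Choose a unit vector $\omega\perp x$ with $\tau(x)=\varsigma|\tau(x)|\omega$. Fix $y'$ orthogonal to $x$ and $\omega$ with $|y'|\le w/2$. For $0\le t\le3\Lambda w/2$ put $z_t=x+y'+t\omega\in D_x$. For a rival $l$ the function
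$$H_l(t)=q_k(z_t)-q_l(z_t)=|P_lz_t|^2-|x|^2+C_k-C_l$$
is convex and is at most $t^2-3w^2/4$. For the full model, $H_0(\Lambda w)>0$. Hence $\sup_lH_l$ has a unique positive zero $t_0$, and $\sqrt3\,w/2\le t_0<\Lambda w$. The rule $\bar k$ selects $k$ for $t<t_0$ and a rival for $t>t_0$.

Suppose that $H_l(t)\ge-w^2/4$, and put $b=2(P_lz_t-P_kz_t)$. Then at $z_t$
$$\tfrac34w^2\le d_k-d_l\le4\Lambda^2w^2,\qquad|b|\le8\Lambda w,\qquad b\cdot\omega=H_l'(t)\ge\frac w{4\Lambda},$$
the last inequality by convexity. Moreover $\ell_k-\ell_l=H_l+b\cdot v$ and $b\cdot v=2\gamma(d_k-d_l)+b\cdot\tau$. Consequently
$$\varsigma\,b\cdot v\ge\tfrac32w^2|\gamma(x)|+\frac{w|\tau(x)|}{4\Lambda}-16\Lambda^2w\,|\xi(z_t)-\xi(x)|\ge\frac{w|\xi(x)|}{8\Lambda}. \tag{5.1}$$

Set $\delta=\min(|\xi(x)|,w)/(256\Lambda^2)$. If $\varsigma=-1$, take $t_0<t<t_0+\delta$ and $l=\bar k(z_t)$. Convexity and $H_l(t_0)\le0$ give $0<H_l(t)\le8\Lambda w\delta$, and here $\Gamma\ge\ell_l-\ell_k$.

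If $\varsigma=1$, take $t_0-\delta<t<t_0$ and $l=\bar k(z_{t_0+\delta})$. The tangent to $H_l$ at $t_0+\delta$ gives $H_l(t)\ge-16\Lambda w\delta\ge-w^2/4$, and here $\Gamma\ge\ell_k-\ell_l$.

In both cases (5.1) shows that $\Gamma\ge w|\xi(x)|/(16\Lambda)$ on an interval of length $\delta$. Integration over $t$ and $y'$ completes the proof. ∎

A *cylinder* will mean the union of the discs $D_x$ along a segment of length $w$ consisting of isolated points.

**Lemma 6.** *There are $L$ and $\kappa_0>0$ such that, for all large $r=|y|$ and a level $j$ with $w\asymp r^{-\beta/2}$, the ball $B(y,L)$ contains disjoint cylinders of total volume at least $\kappa_0$.*

**Proof.** Put $s_i=r2^{-i}$. For a constant $T\ge16A_0$, let $j$ be the largest integer with $s_j\ge T\sqrt{a_j}$. Then $w\asymp s_j\asymp r^{-\beta/2}$ and
$$\sqrt{a_i}/s_i\le T^{-1}2^{-(1-\alpha/2)(j-i)},\qquad i\le j. \tag{5.2}$$

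Call a point of $B(y,L/2)$ *covered* if it is within $14A_0^2\sqrt{a_i}$ of a line of level $i$ for some $i\le j$. Take $L\ge28A_0^2\sqrt a$, so that only lines meeting $B(y,L)$ matter. At most $A(1+L/s_i)^{p-1}$ of these have level at most $i$. The levels with $s_i>L$ thus cover volume at most $AL$ altogether. By (5.2) the remaining levels cover at most
$$AL^p\sum_{i\le j}(\sqrt{a_i}/s_i)^{p-1}\le AL^pT^{1-p}.$$
Here $A$ is independent of $L$ and $T$. Fix $L$ and $T$ so large that at most half of $B(y,L/2)$ is covered.

An uncovered point $y'$ is within $2A_0s_j$ of a line of level $j$. Take a segment of length $w$ on this line, starting at its point nearest to $y'$. The associated discs lie within $3A_0s_j$ of $y'$. Their distance from any other line of level $i\le j$ is at least
$$\max\{s_j/(4A_0),\ 14A_0^2\sqrt{a_i}-3A_0s_j\}>\sqrt{a_i}.$$
They therefore form a cylinder.

A maximal $7A_0s_j$-separated set of uncovered points has at least $\kappa s_j^{-p}$ members. Their cylinders are disjoint, and each has volume of order $w^p$. ∎

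**Proof of Lemma 4.** Let $X$ be the union of the cylinders in Lemma 6, and put $\Theta=\sup_{B(y,L)}(|\xi|+|\nabla\xi|)$. For large $r$, a fixed positive multiple of $\xi$ belongs to $\mathcal H(y,L')$. Lemma 3 with $N=3+\beta$ gives
$$\Theta\le Ar^\epsilon\int_X|\xi|+Ar^{-3-\beta}.$$

On each disc $D_x$ of a cylinder, $|\xi-\xi(x)|\le2\Lambda w\Theta$. So either $|\xi(x)|\le256\Lambda^4w\Theta$ or Lemma 5 applies. For $0<\delta\le w$ and $t\ge0$ one has $t\min(t,w)\ge\delta t-\delta^2$. In either case, therefore,
$$\int_{D_x}|\xi|\le Aw^{p-1}(w\Theta+\delta)+A\delta^{-1}\int_{D_x}\Gamma .$$
Integrating along the segments and summing yields
$$\Theta\le Ar^\epsilon\Big(w\Theta+\delta+\delta^{-1}\int_{B(y,L)}\Gamma\Big)+Ar^{-3-\beta}.$$
Since $r^\epsilon w\to0$, the term containing $\Theta$ on the right can be absorbed. Take $\delta=wr^{-2-2\epsilon}$, and use $|v(y)|\le r\Theta/w$ and $w^2\asymp r^{-\beta}$. ∎

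Return now to the canonical coordinates. Lemma 4 and (2.4) give
$$|\nabla f(y)|\le Ar^{-1-\epsilon}F(y)+Ar^{3+\beta+3\epsilon}\int_{B(y,L)}G .$$
Averaging over $|y|=r$ proves Condition A.

To prove Condition B, suppose $f$ decreases faster than every exponential and $G=0$ almost everywhere. For $t\in\mathbb R^p$ with $|t|\ge1$, let $y$ maximize $f(z)e^{-t\cdot z}$. Then $\nabla f(y)/f(y)=t$, so $|y|\to\infty$ as $|t|\to\infty$. The function $\tilde f(z)=f(z)e^{-t\cdot(z-y)}/f(y)$ is a mixture bounded by $1$. By (2.3), for a constant $A_2\ge1$ independent of $t$,
$$v=\frac{\nabla\tilde f+t\tilde f}{A_2|t|}\in\mathcal H(y,L').$$
At real points $v$ equals $\nabla f/f$ times the factor $\tilde f/(A_2|t|)\in(0,1]$. So (2.2) gives $\Gamma(z,v(z))=0$ almost everywhere. But $|v(y)|=1/A_2$, which contradicts Lemma 4 for large $|t|$.

It remains to prove admissibility when $5\le p\le4+\beta$. One has $S(r)\le\int\{C_0-q(ru)\}du$, and the right side is nonincreasing in $\alpha$. It therefore suffices to bound it when $\beta=p-4$. There are at most $A2^{i(p-1)}$ lines of level $i$, and each can be selected on a fraction at most $A(\sqrt{a_i}/r)^{p-1}$ of the sphere of radius $r$. With $j$ as in (5.2),
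$$\int\{C_0-q(ru)\}\,du\le a_j+A\sum_{i\le j}a_i\Big(\frac{\sqrt{a_i}}{s_i}\Big)^{p-1}\le Aa_j\sum_{i\le j}2^{-(j-i)(1-\alpha/2)(p-1-\beta)}\le Ar^{-\beta}.$$
Thus Theorem 1(i) applies.

## 6. Cost proportional to dimension

In Example 2 let $b>0$ be the cost of a hyperplane minus that of a small subspace. Let $d(z)$ be the minimum of $d_k(z)$ over the small subspaces. The rule $\bar k$ selects a nearest small subspace if $d(z)<b$, and a hyperplane containing $z$ if $d(z)>b$.

The first assumption on $E$ gives $S(r)=O(r^{-\beta})$. Hence $\bar k$ is admissible if $p\le4+\beta$. That assumption also implies $\beta\le p-1$.

Conditions A and B will now be verified. Let $\partial_rf$ denote the radial derivative of $f$, and let $T=\nabla f-(\partial_rf)z/|z|$ be its tangential gradient. For $r=|y|$ put
$$\mathcal E(y)=r^{-2-\epsilon}F(y)+r^{2+3\epsilon}\int_{B(y,L)}G .$$
By the second assumption on $E$, the constant $L\ge6$ can be chosen so that for large $r$ there is always a point $y'$ with
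$$|y'|=r,\qquad|y'-y|\le L/2,\qquad d\ge2b\ \text{ on }B(y',1). \tag{6.1}$$
The radius $L'$ in the definition of $F$ is taken from Lemma 3, with $N=3$ and $\kappa_0$ the volume of the unit ball.

**Lemma 7.** *For large $r=|y|$, $\ |T|+|\nabla T|\le A\mathcal E(y)$ on $B(y,L)$.*

**Proof.** Put $v=\nabla f/F(y)$ and $\tau=T/F(y)$. Let $z\in B(y',1)$ and $z'=z+2v(z)$. If $V_l$ is the hyperplane with $\|\ \|$-unit normal $\omega$, then $\ell_l-\ell_{\bar k}=(\omega,z)(\omega,z')$. Minimizing this quadratic form in $\omega$ gives
$$\Gamma(z,v)\ge\tfrac12\{\|z\|\,\|z'\|-(z,z')\}\ge\frac{\|z\|}{\|z'\|}\min_t\|v-tz\|^2\ge\kappa|\tau|^2. \tag{6.2}$$
Hence $|\tau|\le\delta+A\delta^{-1}\Gamma$ on $B(y',1)$ for every $\delta>0$.

For large $r$, a fixed positive multiple of $\tau=v-(v\cdot z)z/(z\cdot z)$ lies in $\mathcal H(y,L')$. Apply Lemma 3 with $X=B(y',1)$, take $\delta=r^{-2-2\epsilon}$, and use (2.4). ∎

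Let $\nabla_u$ denote the gradient on the unit sphere. Then $\nabla_uf(ru)=rT(ru)$. Differentiating this identity in $r$ and using Lemma 7 gives
$$|\nabla_uf(ru)|+|\nabla_u\partial_rf(ru)|\le Ar\,\mathcal E(y),\qquad ru\in B(y,L). \tag{6.3}$$
Let $\Sigma(y)$ be the intersection of $B(y,L)$ with the sphere $|z|=r$, equipped with surface area.

**Lemma 8.** *If $r=|y|$ is large and $y$ is within distance $1$ of $rE$, then*
$$|\partial_rf(y)|\le Ar\,\mathcal E(y)+Ar^{3+\epsilon}\int_{\Sigma(y)}G .$$

**Proof.** It will first be shown that for every interval $J\subset(b/2,2b)$,
$$\operatorname{area}\{z\in\Sigma(y):d(z)\in J\}\ge\kappa|J|. \tag{6.4}$$
Choose $x\in rE$ within distance $1$ of $y$. On a cap of small fixed radius about $x$ one has $d\le b/2$. Rotate this cap in the plane of $x$ and $y'$, with $x$ moving at unit speed, until $x$ reaches $y'$. The motion takes bounded time and stays in $\Sigma(y)$, where $d$ has a bounded Lipschitz constant. By (6.1), each point of the cap spends time at least $\kappa|J|$ in $\{d\in J\}$. Rotations preserve area, so Fubini's theorem gives (6.4).

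Put $F=F(y)$, $v=\nabla f/F$ and $\gamma=\partial_rf(y)/(rF)$. Note that $|\gamma|\le1/r$. By Lemma 7 and (6.3), $v(z)=\gamma z+O(\mathcal E(y)/F)$ on $\Sigma(y)$. Let $V_k$ be a nearest small subspace to $z\in\Sigma(y)$, and let $V_l$ be a hyperplane containing $z$. Then
$$\ell_k(z,v)-\ell_l(z,v)=d(z)-b+2\gamma\,d(z)+O(\mathcal E(y)/F). \tag{6.5}$$

If $|\gamma|$ is at most a large fixed multiple of $\mathcal E(y)/F$, the conclusion is immediate. Otherwise the error in (6.5) is at most $b|\gamma|/4$. Consider the points at which $d-b$ has the sign opposite to $\gamma$ and $|d-b|<b|\gamma|/4$. There $\bar k$ makes the worse of the two choices in (6.5), and $\Gamma\ge b|\gamma|$. By (6.4) and (2.4),
$$\int_{\Sigma(y)}G\ge\kappa F\gamma^2. \tag{6.6}$$
The lemma follows from $|\gamma|\le r^{-2-\epsilon}+r^{2+\epsilon}\gamma^2$. ∎

To pass to spherical means, fix a large $r$ and define, for functions on the unit sphere,
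$$\langle h\rangle=\sup\Big\{\int|h|\,\omega\,du:\ 0\le\omega\le r^\beta,\ \int\omega\,du\le1\Big\}.$$
This is a rotation invariant norm, with $\langle1\rangle=1$ and $\langle h\rangle\le r^\beta\int|h|\,du$. Averaging over caps of a fixed radius does not increase it, since that operation is self-adjoint and preserves the constraints on $\omega$. The mean of $|h|$ over a set of measure at least $\kappa r^{-\beta}$ is at most $A\langle h\rangle$. Finally,
$$\Big\langle h-\int h\,du\Big\rangle\le A\langle\nabla_uh\rangle. \tag{6.7}$$
To see (6.7), write $h(u)-\int h$ as the Haar mean of $h(u)-h(Ou)$ over rotations $O$. Join each $O$ to the identity by a path of bounded length and apply the triangle inequality.

Let $\nu=4+\beta+3\epsilon$. For $s$ within a bounded distance of $r$, put $f^*(s)=\langle f(s\,\cdot)\rangle$ and $\mathcal E^*(s)=\langle\mathcal E(s\,\cdot)\rangle$. The integrals over balls that define $\mathcal E$ are bounded by constant multiples of radial integrals of cap averages. Together with (6.3) and (6.7), this gives
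$$\mathcal E^*\le Ar^{-2-\epsilon}[f^*]+Ar^{\nu-2}[\bar G],\qquad f^*\le\bar f+Ar\,\mathcal E^*. \tag{6.8}$$
Thus
$$\mathcal E^*\le Ar^{-2-\epsilon}[\bar f]+Ar^{\nu-2}[\bar G]+Ar^{-1}[\mathcal E^*].$$
Iterate this inequality $p$ times, enlarging the interval in the brackets. Bound the remaining term $Ar^{-p}[\mathcal E^*]$ by the first part of (6.8) and $f^*\le r^\beta\bar f$. Since $\beta<p$, the result is
$$\mathcal E^*(r)\le Ar^{-2-\epsilon}[\bar f](r)+Ar^{\nu-2}[\bar G](r). \tag{6.9}$$

Now average Lemma 8 over the points $y=ru$ with $u$ within $1/r$ of $E$, a set of measure at least $\kappa r^{-\beta}$. By (6.3) and (6.7), the mean of $|\partial_rf(ru)-\bar f'(r)|$ over that set is at most $Ar\,\mathcal E^*(r)$. Therefore
$$|\bar f'(r)|\le Ar\,\mathcal E^*(r)+Ar^{3+\epsilon+\beta}\bar G(r).$$
Condition A follows from this and (6.9).

For Condition B, suppose $G=0$ almost everywhere. By (6.2), $T$ vanishes on an open set, so by analyticity $f$ is radial. Then (6.5) has no error term, and (6.6) gives $\bar f'(r)=0$ for almost all large $r$. Since $f$ is positive, it cannot tend to zero.

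Conditions A and B thus hold in both examples. Lemma 2 and the admissibility results of Sections 5 and 6 give Theorem 2 and the first assertion of Theorem 3. The lower bound in (1.1) follows by taking the Cantor family of Example 2 with $\beta$ arbitrarily small. The upper bound follows from Theorem 1(ii), since $\Delta\le\lambda p$. This completes the proofs.
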